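\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=3cm,left=4cm,right=4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A note on flux and surjectivity of\\ piecewise affine mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A piecewise affine function $F:\R^n\to\R^n$ is known to be onto whenever its Jacobian determinants on the unbounded cells are all positive or all negative. We give a short proof that uses only Cramer's rule and the divergence theorem on a polytope. If $F$ had no zero, the field $\adj(DF)F/\Vert F\Vert^n$ would have zero flux through the boundary of a large cube, although it crosses that boundary everywhere in the same direction. The proof needs no mapping degree, general position or approximation.
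\end{abstract}

\section{Introduction}

By a \textit{subdivision} of $\R^n$ we mean a finite family $\mathcal P$ of closed convex $n$-dimensional polyhedra, called \textit{cells}, which cover $\R^n$ and have pairwise disjoint interiors. The cells need not meet face to face. A function $F:\R^n\to\R^n$ is \textit{piecewise affine} with subdivision $\mathcal P$ if on each cell $P$ it agrees with an affine \textit{selection function}
\[
F_P(x)\ =\ A_Px+b_P\,.
\]
Such an $F$ is continuous. See \cite{scholtes} for background.

Radons \cite[Prop.~3.6]{radons} showed that $F$ is surjective if the determinants $\det A_P$ of the unbounded cells share a nonzero sign. On bounded cells the determinants are unrestricted and may vanish. His proof takes the local constancy of the Brouwer degree from the literature. It then uses properness of $F$ to define a global degree, evaluates this degree at a distant regular value, and reaches the remaining values through the density of the regular ones and the closedness of the image. The recent treatment of proper piecewise affine maps in \cite{myrisiotis} also works with the degree. Existence theorems of this type go back to the theory of resistive networks \cite{chienkuh,ofk}, which we cite from memory. The tools there are the degree and path following, and the latter has to provide for paths that run into singular cells or faces of low dimension.

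For $n=1$ there is a shorter argument. If $F$ has no zero, then $F/\vert F\vert$ is constant, whereas the condition on the two outer slopes gives it opposite values at the ends of a long interval. This note carries that argument to all dimensions. The function $F/\vert F\vert$ becomes the vector field
\[
\frac{\adj(DF)\,F}{\Vert F\Vert^n}\,,
\]
and the difference of the two end values becomes its flux out of a cube.

The ingredients are classical. Up to a constant, the flux is Kronecker's integral \cite{kronecker}; see \cite{mawhin} for its relation to the degree. The divergence theorem is the usual tool in analytic proofs of Brouwer's fixed point theorem, e.g., \cite{kulpa,krylov}. The field $\adj(DF)F$ and the condition that it cross the boundary in one direction come from the global Newton methods of Branin \cite{branin} and Smale \cite{smale}. Our contribution is only to observe that they combine into a direct proof: under the above hypothesis, Kronecker's \textit{integrand} has constant sign on the boundary of a large cube. The integral therefore never has to be evaluated, shown to be invariant, or related to a count of preimages.

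Section \ref{section:basics} recalls the facts from linear algebra and calculus that we use. Section \ref{section:main} contains the proof, followed by the extension to functions which are merely continuous on the bounded cells.

\section{Adjugate and Divergence Basics}\label{section:basics}

We write $\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert$ for the Euclidean inner product and norm. The \textit{adjugate} $\adj(A)$ of a real $n\times n$ matrix $A$ is its transposed cofactor matrix (equal to $1$ if $n=1$). It satisfies $A\adj(A)=\adj(A)A=\det(A)I$. Three facts will be used.

\begin{enumerate}
\item\label{fact:cramer} \textit{Cramer's rule:} For all $w,t_2,\dots,t_n\in\R^n$,
\[
\det(\adj(A)w,t_2,\dots,t_n)\ =\ \det(w,At_2,\dots,At_n)\,.
\]
(For invertible $A$, apply $A$ to the columns on the left and cancel $\det A$. The general case follows by continuity.) Given a unit vector $\nu$, take for $t_2,\dots,t_n$ an orthonormal basis of $\nu^\perp$. We see that $\langle\adj(A)w,\nu\rangle$ depends on $A$ only through the restriction of $A$ to $\nu^\perp$.

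\item\label{fact:coulomb} The field $E(y):=y/\Vert y\Vert^n$ is divergence free on $\R^n\setminus\{0\}$, since
\[
\tr DE(y)\ =\ \sum_{i=1}^n\left(\frac{1}{\Vert y\Vert^{n}}-\frac{n\,y_i^2}{\Vert y\Vert^{n+2}}\right)\ =\ 0\,.
\]

\item\label{fact:gauss} \textit{Divergence theorem:} If $C\subset\R^n$ is an $n$-dimensional convex polytope with outer unit normal $\nu$, and $V$ is a $C^1$ vector field on a neighborhood of $C$, then
\[
\int_{\partial C}\langle V,\nu\rangle\ =\ \int_C\dv V\,.
\]
\end{enumerate}

\section{Main result}\label{section:main}

Let $F:\R^n\to\R^n$ be piecewise affine with subdivision $\mathcal P$. If $F$ has no zero, then for each cell $P$ the field
\[
V_P(x)\ :=\ \adj(A_P)\,E(F_P(x))
\]
is smooth on a neighborhood of $P$.

\begin{lemma}[Vanishing flux]\label{lem:flux}
If $F$ has no zero, then for every cube $K=[-R,R]^n$, $R>0$, with outer unit normal $\nu$,
\begin{equation}\label{eq:flux}
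\sum_{P\in\mathcal P}\ \int_{P\cap\partial K}\langle V_P,\nu\rangle\ =\ 0\,,
\end{equation}
where the sum runs over the cells that meet the interior of $K$.
\end{lemma}

\begin{proof}
By the chain rule, cyclicity of the trace and Fact \ref{fact:coulomb},
\[
\dv V_P\ =\ \tr\bigl[\adj(A_P)\,DE(F_P)\,A_P\bigr]\ =\ \det(A_P)\,\tr DE(F_P)\ =\ 0\,.
\]
So by Fact \ref{fact:gauss} the flux of $V_P$ out of the polytope $P\cap K$ is zero. These polytopes tile $K$. We add up their fluxes, ignoring all their faces of dimension at most $n-2$, which have surface measure zero.

The boundary points on $\partial K$ contribute the left side of \eqref{eq:flux}. At any other boundary point $x$, exactly two tiles $P\cap K$ and $Q\cap K$ meet, with opposite outer normals $\pm\nu$. Near $x$, both $F_P$ and $F_Q$ equal $F$ on the hyperplane $x+\nu^\perp$. Hence $F_P(x)=F_Q(x)$, and $A_P=A_Q$ on $\nu^\perp$. Fact \ref{fact:cramer} gives $\langle V_P(x),\nu\rangle=\langle V_Q(x),\nu\rangle$, so the two contributions cancel.
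\end{proof}

\begin{proposition}\label{prop:main}
Let $F:\R^n\to\R^n$ be piecewise affine with subdivision $\mathcal P$. If $\det A_P$ has the same nonzero sign for all unbounded cells $P\in\mathcal P$, then $F$ is surjective.
\end{proposition}

\begin{proof}
Subtracting a constant from $F$ preserves the hypothesis, so it suffices to show that $F$ has a zero. Suppose it has none. For each unbounded cell $P$ write $F_P(x)=A_P(x-z_P)$, where $z_P:=-A_P^{-1}b_P$. Choose a cube $K=[-R,R]^n$ whose interior contains all bounded cells and all points $z_P$. If $x\in P\cap\partial K$, then $P$ is unbounded, and
\[
\langle V_P(x),\nu\rangle\ =\ \det(A_P)\,\frac{\langle x-z_P,\nu\rangle}{\Vert F(x)\Vert^n}\,.
\]
The fraction is positive, because $z_P$ is interior to $K$. Thus the integrands in \eqref{eq:flux} are all strictly positive or all strictly negative, which contradicts Lemma \ref{lem:flux}.
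\end{proof}

\begin{remark}
The matrices of the bounded cells are never inverted, which is why singular cells need no separate treatment. Likewise, no case distinction between regular and critical values arises.
\end{remark}

The following extension is stated in \cite[Rem.~3.7]{radons}. It reduces to Proposition \ref{prop:main} by interpolation.

\begin{corollary}
Let $\mathcal P$ be a subdivision of $\R^n$ and let $G:\R^n\to\R^n$ be continuous. If $G$ is affine on each unbounded cell, and the linear parts on these cells have the same nonzero determinant sign, then $G$ is surjective.
\end{corollary}

\begin{proof}
Let $B$ be the union of the bounded cells, which we may assume to be nonempty. Suppose $G$ omits $y$, and put $\varepsilon:=\min_{x\in B}\Vert G(x)-y\Vert>0$. Cut $B$ along the facet hyperplanes of all cells and subdivide barycentrically, repeatedly. This gives arbitrarily fine triangulations of $B$ in which $B\cap P$ is a subcomplex for every cell $P$.

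Define $F$ on $B$ by interpolating $G$ affinely between the vertices of such a triangulation, and set $F:=G$ outside $B$. Interpolation reproduces affine functions, so $F=G$ on every unbounded cell. Hence $F$ satisfies the hypothesis of Proposition \ref{prop:main} for the subdivision formed by the $n$-simplices and the unbounded cells. By uniform continuity, $\Vert F-G\Vert<\varepsilon$ on $B$ if the triangulation is fine enough. Then $F$ omits $y$ as well, a contradiction.
\end{proof}

\end{document}
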